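# A calculus-free proof of the optimality conditions for weak sharp efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu proved a necessary condition for local weak sharp efficiency in finite-dimensional multiobjective problems with locally Lipschitz data, under a constraint qualification. We give a short proof that consists of one minimization and one passage to the limit. It works from the definitions of normals and subgradients, and it uses no sum, maximum, chain or intersection rule, no multiplier rule and no variational principle. The condition is obtained with the Mordukhovich normal cone to the solution set in place of the Fréchet cone, at each nearby solution where the constraint qualification holds. For convex problems with affine equality constraints, Zhu's local and global sufficient conditions both follow from one nearest-point argument.

**Keywords** Multiobjective optimization · Weak sharp efficiency · Multiplier rule · Mordukhovich subdifferential · Metric approximation

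## 1 Introduction

Our subject is the problem

$$\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in\mathcal I,\quad h_j(x)=0,\ j\in\mathcal J,\quad x\in\Omega .$$

Here $f=(f_k)_{k\in\mathcal K}$ has $m\ge1$ components, and the index sets $\mathcal K,\mathcal I,\mathcal J$ are finite and taken to be disjoint. All $f_k,g_i,h_j:\mathbb R^n\to\mathbb R$ are locally Lipschitz, and $\Omega\subset\mathbb R^n$ is nonempty and locally closed. We write $S$ for the feasible set.

A point $\hat x\in S$ is a local sharp efficient solution if $\max_k\{f_k(x)-f_k(\hat x)\}\ge\eta\|x-\hat x\|$ for some $\eta>0$ and all $x\in S$ near $\hat x$. Optimality conditions for such points were given by Ginchev et al. [1] and Chuong [2]. For scalar problems, Burke and Ferris [3] studied the weaker notion in which growth is measured by the distance to the whole solution set; see also [4–6]. Zhu [7] considered the following multiobjective version.

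**Definition 1.1** [7] Let $\hat x\in S$ and $\widetilde S:=\{x\in S\mid f(x)=f(\hat x)\}$. We call $\hat x$ a *local weak sharp efficient solution* of (MOP) if

$$\max_{k\in\mathcal K}\{f_k(x)-f_k(\hat x)\}\ge\eta\, d(x,\widetilde S),\qquad\forall x\in S\cap U, \tag{1.1}$$

for some $\eta>0$ and some open neighborhood $U$ of $\hat x$. The solution is *global* if one can take $U=\mathbb R^n$.

The main theorem of [7] states that, under a constraint qualification, every Fréchet normal to $\widetilde S$ of length at most $\eta$ at a point near $\hat x$ has a Lagrange multiplier representation. Its proof uses the fuzzy sum rule and four results of the limiting calculus in [8]: the sum rule, the maximum rule, the normal cone estimate for constraint systems and the intersection rule.

Known arguments shorten this proof only in part. Comparing Fréchet subdifferentials, as is done for scalar problems in [5] and [9, Sect. 5], removes the fuzzy sum rule but leaves the other four results. One can instead apply a Lipschitzian multiplier rule to a perturbed problem. This moves the work into that rule, which is derived from the extremal principle and the description of normals to Lipschitzian epigraphs; see [10, Sect. 6]. Quadratic penalization is used for Lipschitzian multiobjective problems in [11], but there the penalty is differentiated by the sum, maximum and chain rules.

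Our purpose is to prove the theorem without any of these results. Inequality (1.1) shows that a certain system has no solution in a small ball. We give each function in the system its own copy of the variable and minimize the Euclidean norm of the residuals. Each variable then meets only one nonsmooth object, so no calculus rule is needed. The normalized residuals converge to the multipliers.

The devices involved are classical. The penalty approach to multipliers goes back to McShane [12]. Shifting the objective to produce an inconsistent system is taken from Clarke [13], and shifts that are small relative to the radius of the ball appear in Kruger [14]. Separate copies of the variable are the decoupling device described in [15]. Closest to our argument is Mordukhovich's method of metric approximations, which proves the extremal principle by minimizing the root of a sum of squares plus a quadratic term; see [8] and [10, Theorem 3.2]. Our contribution is to arrange these devices so that a single minimization proves the whole theorem.

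Section 2 contains the definitions and one elementary lemma. Section 3 proves the necessary condition and then, for convex problems, the sufficient conditions.

## 2 Preliminaries

The norm is Euclidean, $\mathcal B$ is the closed unit ball, and $\mathbb B(x,\delta)$ is the open ball with center $x$ and radius $\delta$, with $\mathbb B(x,+\infty)=\mathbb R^n$. We put $[t]_+:=\max\{t,0\}$. Since $\Omega$ is locally closed, it meets every sufficiently small closed ball centered at one of its points in a compact set.

Let $x\in C\subset\mathbb R^n$, and let $\varphi:\mathbb R^n\to\mathbb R$ be continuous. The Fréchet normal cone and the Fréchet subdifferential are

$$\widehat N(C,x):=\{u\mid \langle u,w-x\rangle\le o(\|w-x\|)\text{ as } w\to x,\ w\in C\},$$

$$\widehat\partial\varphi(x):=\{u\mid \langle u,v\rangle\le\varphi(x+v)-\varphi(x)+o(\|v\|)\text{ as }v\to0\}.$$

The Mordukhovich normal cone $N(C,x)$ consists of all limits of vectors $u_\nu\in\widehat N(C,x_\nu)$ with $x_\nu\in C$ and $x_\nu\to x$. The Mordukhovich subdifferential $\partial\varphi(x)$ consists of all limits of vectors $u_\nu\in\widehat\partial\varphi(x_\nu)$ with $x_\nu\to x$. In particular, $\widehat N(C,x)\subset N(C,x)$. For convex sets and functions these are the objects of convex analysis [16, Theorem 6.9, Proposition 8.12], a fact needed only in Theorem 3.2.

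We record three direct consequences of the definitions.

(a) Let $\theta$ be differentiable at $x$. If $x$ is a local minimizer of $\theta$ on $C$, then $-\nabla\theta(x)\in\widehat N(C,x)$. If $x$ is a local minimizer of $\varphi+\theta$, then $-\nabla\theta(x)\in\widehat\partial\varphi(x)$.

(b) The set $\widehat\partial\varphi(x)$ depends only on the values of $\varphi$ near $x$. Adding an affine function to $\varphi$ translates this set by the gradient of that function.

(c) If $\varphi$ is $\ell$-Lipschitz on a closed ball centered at $x$, then $\partial\varphi(x)\neq\varnothing$. Indeed, a minimizer $x_\nu$ of $\varphi+\nu\|\cdot-x\|^2$ on this ball satisfies $\nu\|x_\nu-x\|\le\ell$. By (a), the bounded vectors $2\nu(x-x_\nu)$ lie in $\widehat\partial\varphi(x_\nu)$ for large $\nu$, and any of their cluster points lies in $\partial\varphi(x)$.

**Lemma 2.1** *Let $\varphi\ge0$ be $\ell$-Lipschitz near $y$, and suppose that $y$ minimizes $\varphi(\cdot)^2+\|x-\cdot\|^2$. Then $x-y=\varphi(y)u$ for some $u$ with $\|u\|\le\ell$. If $\varphi(y)>0$, then $u\in\widehat\partial\varphi(y)$.*

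*Proof* Compare the values at $y$ and $y+v$ and expand the squares. For small $v$ this gives

$$\langle x-y,v\rangle\le\varphi(y)\big(\varphi(y+v)-\varphi(y)\big)+\tfrac12(1+\ell^2)\|v\|^2 .$$

Taking $v=t(x-y)$ and letting $t\downarrow0$, we get $\|x-y\|\le\ell\varphi(y)$. If $\varphi(y)=0$, take $u=0$. Otherwise take $u=(x-y)/\varphi(y)$ and divide the displayed inequality by $\varphi(y)$. □

## 3 Main results

For $\tilde x\in S$, call $(\lambda,\mu,\gamma)\in\mathbb R^{\mathcal K}_+\times\mathbb R^{\mathcal I}_+\times\mathbb R^{\mathcal J}_+$ *admissible* if $\mu_ig_i(\tilde x)=0$ for all $i\in\mathcal I$. Put

$$L(\tilde x;\lambda,\mu,\gamma):=\sum_{k\in\mathcal K}\lambda_k\partial f_k(\tilde x)+\sum_{i\in\mathcal I}\mu_i\partial g_i(\tilde x)+\sum_{j\in\mathcal J}\gamma_j\big(\partial h_j(\tilde x)\cup\partial(-h_j)(\tilde x)\big)+N(\Omega,\tilde x).$$

Let $M(\tilde x)$ be the union of these sets over all admissible triples with $\sum_k\lambda_k=1$. This is the right-hand side of the inclusion (3.1) in [7]. In this notation, the constraint qualification of [2, 7] reads as follows.

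**Definition 3.1** The (CQ) holds at $\tilde x\in S$ if no admissible triple $(0,\mu,\gamma)\ne0$ satisfies $0\in L(\tilde x;0,\mu,\gamma)$.

**Theorem 3.1** *Let $\hat x\in S$ satisfy (1.1) with a number $\eta>0$ and an open set $U$. If $\tilde x\in\widetilde S\cap U$ and the (CQ) holds at $\tilde x$, then*

$$\eta\mathcal B\cap N(\widetilde S,\tilde x)\subset M(\tilde x). \tag{3.1}$$

*Proof* We may assume that $f(\hat x)=0$. Fix $x^*\in\eta\mathcal B\cap N(\widetilde S,\tilde x)$. Choose a closed ball $V\subset U$ centered at $\tilde x$ such that $\Omega\cap V$ is compact. Let $\ell$ be a common Lipschitz constant on $V$ of the functions $f_k-\langle x^*,\cdot\rangle$, $g_i$ and $h_j$. Let $\epsilon>0$ be small.

*Step 1: an inconsistent system.* By the definition of $N(\widetilde S,\tilde x)$, some point $z\in\widetilde S\cap\mathbb B(\tilde x,\epsilon)$ has a Fréchet normal to $\widetilde S$ within $\epsilon/2$ of $x^*$. Hence there is $r\in(0,\epsilon)$ such that

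$$\langle x^*,w-z\rangle\le2\epsilon r\qquad\text{for all } w\in\widetilde S\text{ with }\|w-z\|\le2r .$$

The set $D:=\Omega\cap(z+r\mathcal B)$ is a compact subset of $V$. For $x\in S\cap D$ and $w$ as above, we have $\langle x^*,x-z\rangle\le\eta\|x-w\|+2\epsilon r$. The other points of $\widetilde S$ are farther from $x$ than $z$ is. So taking the infimum over $w$ and using (1.1) gives

$$\langle x^*,x-z\rangle\le\eta\,d(x,\widetilde S)+2\epsilon r\le\max_k f_k(x)+2\epsilon r .$$

Consequently, the nonnegative functions

$$\varphi_k:=[f_k-\langle x^*,\cdot-z\rangle+3\epsilon r]_+,\qquad\varphi_i:=[g_i]_+,\qquad\varphi_j:=|h_j|\qquad(k\in\mathcal K,\ i\in\mathcal I,\ j\in\mathcal J)$$

have no common zero in $D$. They are $\ell$-Lipschitz on $V$. Below, $s$ runs over $\mathcal K\cup\mathcal I\cup\mathcal J$.

*Step 2: one minimization.* For $x\in D$ and $y=(y_s)$ with $y_s\in\mathbb R^n$, define

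$$P(x,y):=\Big(\sum_s\big(\varphi_s(y_s)^2+\|x-y_s\|^2\big)\Big)^{1/2},\qquad \Phi(x,y):=P(x,y)+\frac{4m\epsilon}{r}\|x-z\|^2 .$$

By Step 1, $P$ never vanishes. The function $\Phi$ is continuous and has compact sublevel sets, so it has a minimizer $(\bar x,\bar y)$. Put $\rho:=P(\bar x,\bar y)>0$. Comparison with the point where $x=z$ and all $y_s=z$ gives

$$\rho+\frac{4m\epsilon}{r}\|\bar x-z\|^2\le3\sqrt m\,\epsilon r .$$

Thus $\|\bar x-z\|<r$ and $\|\bar x-\bar y_s\|\le\rho\le3\sqrt m\,\epsilon^2$. In particular, $\bar x$ and all $\bar y_s$ tend to $\tilde x$ as $\epsilon\downarrow0$, and they are interior to $V$ for small $\epsilon$.

Freeze all variables except $y_s$. Then $\bar y_s$ minimizes $\varphi_s(\cdot)^2+\|\bar x-\cdot\|^2$, so Lemma 2.1 gives $\bar x-\bar y_s=\varphi_s(\bar y_s)u_s$ with $\|u_s\|\le\ell$. Set $\alpha_s:=\varphi_s(\bar y_s)/\rho\ge0$. By the definition of $\rho$ and the lemma,

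$$\sum_s\alpha_s^2(1+\|u_s\|^2)=1,\qquad u_s\in\widehat\partial\varphi_s(\bar y_s)\ \text{ whenever }\alpha_s>0. \tag{3.2}$$

Next freeze $y=\bar y$. Since $\|\bar x-z\|<r$, the point $\bar x$ is a local minimizer of $\Phi(\cdot,\bar y)$ on $\Omega$. Since $\rho>0$, this function is differentiable at $\bar x$. By (a),

$$-\sum_s\alpha_su_s-\frac{8m\epsilon}{r}(\bar x-z)\in\widehat N(\Omega,\bar x), \tag{3.3}$$

and the last term on the left has norm at most $8m\epsilon$.

*Step 3: the limit.* Let $\epsilon\downarrow0$ along a sequence on which $\alpha_s\to\bar\alpha_s$, $u_s\to\bar u_s$, and each $h_j(\bar y_j)$ has constant sign. By (3.2) and (3.3), the $\bar\alpha_s$ are not all zero, and

$$-\sum_s\bar\alpha_s\bar u_s\in N(\Omega,\tilde x). \tag{3.4}$$

If $\bar\alpha_s>0$, then eventually $\varphi_s(\bar y_s)>0$. Near $\bar y_s$, the function $\varphi_s$ then coincides with $f_k-\langle x^*,\cdot\rangle$ plus a constant, with $g_i$, or with $\pm h_j$, according to the type of $s$. So (3.2) and (b) yield:

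- $\bar u_k+x^*\in\partial f_k(\tilde x)$ if $\bar\alpha_k>0$;
- $\bar u_i\in\partial g_i(\tilde x)$ and $g_i(\tilde x)=0$ if $\bar\alpha_i>0$, because $g_i(\bar y_i)>0\ge g_i(\tilde x)$ and $\bar y_i\to\tilde x$;
- $\bar u_j\in\partial h_j(\tilde x)\cup\partial(-h_j)(\tilde x)$ if $\bar\alpha_j>0$.

The triple $\lambda:=(\bar\alpha_k)$, $\mu:=(\bar\alpha_i)$, $\gamma:=(\bar\alpha_j)$ is therefore admissible and nonzero. By (c), each term of $L$ with a zero coefficient equals $\{0\}$. Hence (3.4) gives

$$\Big(\sum_k\lambda_k\Big)x^*\in L(\tilde x;\lambda,\mu,\gamma).$$

The (CQ) excludes $\lambda=0$. Since $N(\Omega,\tilde x)$ is a cone, division by $\sum_k\lambda_k$ gives $x^*\in M(\tilde x)$. □

At a given point, (3.1) can say more than its Fréchet version.

**Example 3.1** Minimize $f(x)=\min\{|x_1|,|x_2|\}$ on $\mathbb R^2$ without constraints, and take $\hat x=\tilde x=0$. The set $\widetilde S$ is the union of the coordinate axes, and $f=d(\cdot,\widetilde S)$, so (1.1) holds with $\eta=1$. Here $\widehat N(\widetilde S,0)=\{0\}$, whereas $N(\widetilde S,0)=\widetilde S$. Thus (3.1) shows that $M(0)=\partial f(0)$ contains both segments $[-1,1]\times\{0\}$ and $\{0\}\times[-1,1]$. Since $\partial f(0)\subset\mathcal B$, the radius in (3.1) cannot be increased.

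We now recover [7, Theorem 3.1] and [7, Corollary 3.1]; the latter corresponds to [2, Theorem 3.5].

**Corollary 3.1**

(i) *Let $\hat x$ be a local weak sharp efficient solution of (MOP), and let the (CQ) hold at all points of $\widetilde S$ near $\hat x$. Then there are $\eta,\delta>0$ such that*

$$\eta\mathcal B\cap\widehat N(\widetilde S,\tilde x)\subset M(\tilde x),\qquad\forall\tilde x\in\widetilde S\cap\mathbb B(\hat x,\delta). \tag{3.5}$$

(ii) *If $\hat x$ is a local sharp efficient solution of (MOP) and the (CQ) holds at $\hat x$, then $\eta\mathcal B\subset M(\hat x)$ for some $\eta>0$.*

*Proof* For (i), take $\eta$ and $U$ from (1.1). Choose $\delta$ so that $\mathbb B(\hat x,\delta)\subset U$ and the (CQ) holds on $\widetilde S\cap\mathbb B(\hat x,\delta)$. Then apply Theorem 3.1 and $\widehat N\subset N$.

For (ii), (1.1) holds because $d(x,\widetilde S)\le\|x-\hat x\|$. The point $\hat x$ is isolated in $\widetilde S$, so $N(\widetilde S,\hat x)=\mathbb R^n$, and Theorem 3.1 applies. □

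**Remark 3.1** The proof of Theorem 3.1 never subdifferentiates $\max_kf_k$ and never estimates the normal cone to $S$. The error in the definition of a Fréchet normal is absorbed in the constant $3\epsilon r$, so no nonsmooth term $\epsilon\|x-\tilde x\|$ has to be split off by a sum rule. The (CQ) is used only in the last line. It cannot be omitted, as [7, Example 3.1] shows.

For convex problems, (3.5) is also sufficient.

**Theorem 3.2** *Let $\Omega$ be closed and convex, let all $f_k$ and $g_i$ be convex, and let all $h_j$ be affine. Suppose that $\hat x\in S$ satisfies (3.5) for some $\eta>0$ and $\delta\in(0,+\infty]$. Then (1.1) holds with the same $\eta$ and with $U=\mathbb B(\hat x,\delta/2)$. Hence $\hat x$ is a local weak sharp efficient solution of (MOP), and a global one if $\delta=+\infty$.*

*Proof* Let $x\in S\cap U$. We may assume that $x\notin\widetilde S$, since otherwise both sides of (1.1) vanish. Let $\tilde x$ be a point of the closed set $\widetilde S$ nearest to $x$. Then $\|\tilde x-\hat x\|\le2\|x-\hat x\|<\delta$. By (a), the vector $x^*:=\eta(x-\tilde x)/\|x-\tilde x\|$ lies in $\eta\mathcal B\cap\widehat N(\widetilde S,\tilde x)$. So $x^*\in L(\tilde x;\lambda,\mu,\gamma)$ for an admissible triple with $\sum_k\lambda_k=1$.

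Take the inner product of this representation with $x-\tilde x$. The terms coming from $h_j$ vanish, because $h_j$ is affine and $h_j(x)=h_j(\tilde x)=0$. The term coming from $N(\Omega,\tilde x)$ is nonpositive. The subgradient inequalities for $f_k$ and $g_i$ therefore give

$$\eta\,d(x,\widetilde S)=\langle x^*,x-\tilde x\rangle\le\sum_k\lambda_k\big(f_k(x)-f_k(\tilde x)\big)+\sum_i\mu_i\big(g_i(x)-g_i(\tilde x)\big)\le\max_k\{f_k(x)-f_k(\hat x)\}.$$

The last step uses $f(\tilde x)=f(\hat x)$, $g_i(x)\le0$ and $\mu_ig_i(\tilde x)=0$. □

**Remark 3.2** Since $\widehat N\subset N$, Theorem 3.2 contains [7, Theorem 3.2], and it shows that the convexity of $\widetilde S$ need not be assumed there. In [7] the local case rests on an approximate projection theorem and the global case on two distance formulas. An exact nearest point, a standard tool for scalar weak sharp minima [3, 4], handles both cases at once.

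## References

1. Ginchev, I., Guerraggio, A., Rocca, M.: Isolated minimizers and proper efficiency for $C^{0,1}$ constrained vector optimization problems. J. Math. Anal. Appl. **309**, 353–368 (2005)
2. Chuong, T.D.: Optimality and duality for proper and isolated efficiencies in multiobjective optimization. Nonlinear Anal. **76**, 93–104 (2013)
3. Burke, J.V., Ferris, M.C.: Weak sharp minima in mathematical programming. SIAM J. Control Optim. **31**, 1340–1359 (1993)
4. Burke, J.V., Deng, S.: Weak sharp minima revisited. Part I: basic theory. Control Cybern. **31**, 439–469 (2002)
5. Mordukhovich, B.S., Nam, N.M., Yen, N.D.: Fréchet subdifferential calculus and optimality conditions in nondifferentiable programming. Optimization **55**, 685–708 (2006)
6. Zhou, J.C., Mordukhovich, B.S., Xiu, N.H.: Complete characterizations of local weak sharp minima with applications to semi-infinite optimization and complementarity. Nonlinear Anal. **75**, 1700–1718 (2012)
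7. Zhu, S.K.: Weak sharp efficiency in multiobjective optimization. Optim. Lett. **10** (2016). doi:10.1007/s11590-015-0925-0
8. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation. I: Basic Theory. Springer, Berlin (2006)
9. Karkhaneei, M.M., Mahdavi-Amiri, N.: Nonconvex weak sharp minima on Riemannian manifolds. arXiv:1803.03943 (2018)
10. Mordukhovich, B.S.: Bilevel optimization and variational analysis. arXiv:1907.06140 (2019)
11. Tuyen, N.V., Yao, J.-C., Wen, C.-F.: A note on approximate Karush–Kuhn–Tucker conditions in locally Lipschitz multiobjective optimization. arXiv:1711.08551 (2017)
12. McShane, E.J.: The Lagrange multiplier rule. Am. Math. Mon. **80**, 922–925 (1973)
13. Clarke, F.H.: A new approach to Lagrange multipliers. Math. Oper. Res. **1**, 165–174 (1976)
14. Kruger, A.Y.: Weak stationarity: eliminating the gap between necessary and sufficient conditions. Optimization **53**, 147–164 (2004)
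15. Borwein, J.M., Zhu, Q.J.: Techniques of Variational Analysis. Springer, New York (2005)
16. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
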